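\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,a4}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\proof}{\smallskip{\noindent\bf Proof: }}
\newcommand{\qed}{\hfill$\blacksquare$\par\medbreak}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theo}[lemma]{Theorem}

\title{The length of tightening sequences \\ for Jacobi matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bidiagonal coordinates of an $n\times n$ Jacobi matrix depend on an
ordering of its eigenvalues. Leite, Saldanha and Tomei select a {\it tight}
ordering by repeatedly exchanging neighbors, and show that the process stops.
We ask how long it can last. Let $\kappa$ be the diameter of the spectrum
divided by its smallest gap, and let $\gamma \ge 1/\kappa$ be the smallest
relative gap once the lowest eigenvalue is shifted to zero. For all norming
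constants and all orders of exchanges, there are at most
$9n^9\gamma^{-3}\log\kappa$ steps, although no minimal improvement is required
of a step. In particular, after a Gaussian perturbation of the diagonal of a
matrix of norm at most one, the length is polynomial in $n$ and in the inverse
noise level with high probability.

In terms of $n$ alone, the worst case is exponential. There are never more than
$2^n-n-1$ steps, and for a strongly graded spectrum with $\gamma\ge 15/16$ a
suitable order of exchanges takes at least $2F_{n-2}$ steps, where $F_n$ is the
$n$-th Fibonacci number.
\end{abstract}

\medbreak

{\noindent\bf Keywords:} Jacobi matrix, bidiagonal coordinates,
tight permutation, local search.

\smallbreak

{\noindent\bf MSC-class:} 65F18; 15A29; 68Q25.

\section{Introduction}

A {\it Jacobi matrix} is a real symmetric tridiagonal matrix $T$ with positive
off-diagonal entries. It is determined by its {\it inverse data}: the
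eigenvalues $\lambda_1<\cdots<\lambda_n$ and the first coordinates $w_i>0$ of
the unit eigenvectors, called {\it norming constants}. Any simple spectrum and
any positive unit vector $w$ may be prescribed (\cite{Moser}), and $T$ can then
be computed by the algorithm of de Boor and Golub (\cite{BG}).
Throughout, $n\ge3$.

Leite, Saldanha and Tomei (\cite{LST}, \cite{Atlas}) attach to each permutation
$\pi$ of the eigenvalues a system of {\it bidiagonal coordinates}
$\beta^\pi_1,\ldots,\beta^\pi_{n-1}$, and in \cite{LST} they recover $T$ from
these. In their experiments the accuracy varies with $\pi$ by several orders of
magnitude. It is usually good when $\pi$ is {\it tight}, meaning that
\[ |\beta^\pi_k| \le |\lambda_{\pi(k+1)}-\lambda_{\pi(k)}|,
\qquad k=1,\ldots,n-1. \]
To find such a permutation they sort the norming constants in decreasing order
and then, as long as one of the inequalities fails, exchange the two eigenvalues
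which appear in it. They prove that these {\it tightening sequences} are finite,
observe a cost of order $n^2$ in practice, and leave the matter there.

How long can a tightening sequence be? The process resembles bubble sort, but
the comparison of two neighbors depends on all the eigenvalues ahead of them.
Thus, for the spectrum $1,2,4$ and $w$ proportional to $(3,4,5)$,
\[ (1,2,4)\to(2,1,4)\to(2,4,1)\to(4,2,1)\to(4,1,2) \]
is a tightening sequence in which $1$ and $2$ are exchanged twice. We know of no
earlier estimate beyond the bound $n!$ implicit in the proof of finiteness.

Each exchange increases a determinant, possibly by a factor very close to $1$.
Procedures of this kind are usually analyzed after demanding a definite
improvement from each step. This is done in local search for large
subdeterminants (\cite{AV}) and in the LLL algorithm (\cite{LLL}), the closest
relative of tightening. Without that demand, LLL is polynomial in fixed
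dimension, by results of Akhavi and Lenstra (\cite{Akhavi}, \cite{Lenstra}), but
it can take exponential time in general (\cite{OptLLL}).

In this paper we show that the order of the real line can take the place of such
a demand. Set
\[ \kappa=\frac{\lambda_n-\lambda_1}{\min_i(\lambda_{i+1}-\lambda_i)},\qquad
\gamma=\min_i\frac{\lambda_{i+1}-\lambda_i}{\lambda_{i+1}-\lambda_1}, \]
so that $\kappa\ge2$ and $1/\kappa\le\gamma\le1$. For positive definite $T$, the
number $\gamma$ is at least the usual relative gap
$\min_i(1-\lambda_i/\lambda_{i+1})$. Theorem \ref{theo:upper} states that every
tightening sequence, from any initial permutation, has at most
\[ 9\,n^9\,\gamma^{-3}\log\kappa \]
steps. The norming constants do not enter. The bound is polynomial in $n$ for
equally spaced eigenvalues, for the spectrum of the discrete Laplacian and for
the graded spectrum $\lambda_i=2^i$. By proposition \ref{prop:random}, it is
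also polynomial with high probability for the Gaussian tridiagonal matrices
tested in \cite{LST}.

Some dependence on the spectrum is unavoidable. Theorem \ref{theo:lower} gives
inverse data with $\gamma\ge15/16$ and an exponentially long tightening sequence
which starts from the sorted norming constants. It also shows that $\log\kappa$
cannot be replaced by $(\log\kappa)^{1/3}$, whatever the powers of $n$ and
$1/\gamma$.

For the upper bound, we cut a sequence into pieces along which the determinants
hardly move. Within a piece, all exchanges at a given place involve eigenvalues
at almost the same distance (section 3). In section 4 we prove that this,
together with the absence of repetitions, limits a piece to fewer than $n^6$
steps.

\section{Bidiagonal coordinates and tight permutations}

We write a permutation as a {\it row} $(x_1,\ldots,x_n)$, with the entry
$x_k=\lambda_{\pi(k)}$ at {\it position} $k$, and we write $w(x)$ for the
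norming constant of the eigenvalue $x$. Let $S_k=\{x_1,\ldots,x_k\}$. For a set
$S$ of eigenvalues, consider the weighted Vandermonde determinant
\[ V(S)=\prod_{x\in S}w(x)\prod_{x,y\in S,\ x<y}(y-x),
\qquad V(\emptyset)=1. \]
All we need about bidiagonal coordinates is the formula (\cite{LST}, section 3)
\[ \beta_k=\frac{w(x_{k+1})\prod_{i\le k}(x_{k+1}-x_i)}
{w(x_k)\prod_{i<k}(x_k-x_i)}. \]
For $q_k=\beta_k/(x_{k+1}-x_k)$ it gives
\begin{equation}
|\beta_k|=\frac{V(S_{k-1})V(S_{k+1})}{V(S_k)^2},\qquad
|q_k|=\frac{V(S_{k-1}\cup\{x_{k+1}\})}{V(S_k)}.
\label{eq:q}
\end{equation}

A {\it swap at level $k$} exchanges the entries at positions $k$ and $k+1$. Its
{\it width} is $|x_{k+1}-x_k|$ and its {\it gain} is $g=\log|q_k|$, computed
before the swap. It is {\it tightening} if $g>0$. A tightening sequence is a
maximal sequence of tightening swaps, and its {\it length} is the number of
swaps.

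\begin{prop}
\label{prop:sets}
Along a tightening sequence, no set $S_k$ returns to a value which it has left.
The length is at most $2^n-n-1$.
\end{prop}

\proof
A swap at level $k$ changes only the set $S_k$ and, by equation \ref{eq:q},
multiplies $V(S_k)$ by $e^g>1$. Hence there are at most $\binom nk-1$ swaps at
level $k$.
\qed

The numbers $q_k$, $\kappa$ and $\gamma$ are invariant under translations and
dilations of the spectrum. Until the end of section 4 we assume that
$\lambda_1=0$ and that the smallest gap is $1$. Any two eigenvalues $x<y$ then
satisfy
\begin{equation}
x\ge0,\qquad y-x\ge\gamma y,\qquad 1\le y-x\le\kappa.
\label{eq:gaps}
\end{equation}
The total gain of a sequence depends on the norming constants, but only through
swaps of large gain.

\begin{lemma}
\label{lemma:gain}
The sum of $\min(g,1)$ over the swaps of a tightening sequence is at most
$\frac23n^3\log\kappa$.
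\end{lemma}

\proof
Let $K=\log\kappa$ and $u(x)=\log w(x)$, and let $\chi(r)$ be the point of
$[-nK,nK]$ nearest to $r$. Define
\[ I=\sum_{k=1}^{n-1}\ \sum_{i<j\le k}\log|x_i-x_j|,\qquad
J=\frac12\sum_{i<j\le n}\chi\big(u(x_i)-u(x_j)\big). \]
These take values in intervals of lengths $\binom n3K$ and $\binom n2nK$, which
add up to at most $\frac23n^3K$.

A tightening swap which puts $y$ ahead of $x$ changes $I$ by some $\delta$ with
$|\delta|\le(n-2)K$ and changes $J$ by $\chi(u(y)-u(x))$. Its gain is
$g=u(y)-u(x)+\delta>0$, so $u(y)-u(x)>-nK$. If $u(y)-u(x)\le nK$, then $I+J$
increases by exactly $g$. Otherwise it increases by at least $2K>1$.
\qed

\section{Steady sequences}

Consider a sequence of swaps, not necessarily tightening. For each level $k$
which it uses, let $d_k$ be the smallest width of its swaps at that level. We
call the sequence {\it steady} if no $S_k$ returns to a value which it has left
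and all widths at level $k$ are at most $(1+\gamma^3/5)\,d_k$, for every $k$.
Steadiness is preserved by {\it time reversal}, and also by {\it reflection},
that is, by reading all rows from right to left.

\begin{lemma}
\label{lemma:steady}
A sequence of consecutive tightening swaps with total gain at most
$\gamma^3/12$ is steady.
\end{lemma}

\proof
By equation \ref{eq:q}, a swap at level $k$ with gain $g$ subtracts $2g$ from
$\log|\beta_k|$ and adds $g$ to $\log|\beta_{k\pm1}|$. The logarithm of its
width is the mean of the values of $\log|\beta_k|$ before and after it. Two
widths at the same level therefore have ratio at most
$e^{\gamma^3/6}\le1+\gamma^3/5$. The other condition is proposition
\ref{prop:sets}.
\qed

Fix a steady sequence. The two entries exchanged by a swap $t$ are its
{\it low entry} $\ell(t)$ and its {\it high entry} $h(t)>\ell(t)$. Since entries
are nonnegative, high entries at level $k$ are at least $d_k$. A swap is
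{\it soft} if its high entry is the smallest of all high entries at its level,
and {\it hard} otherwise.

\begin{lemma}
\label{lemma:level}
Let $t$ and $t'$ be swaps at level $k$.
\begin{enumerate}
\item[(a)] If $h(t)<h(t')$ then $\ell(t')-\ell(t)\ge\gamma d_k/2$. In
particular, at a given level the low entry determines the high entry.
\item[(b)] If $h(t)=h(t')$ and $\ell(t)<\ell(t')$ then
$\ell(t')\le\gamma^2d_k/5$ and both swaps are soft.
\end{enumerate}
\end{lemma}

\proof
The two widths differ by at most $\gamma^3d_k/5$. In case (a), equation
\ref{eq:gaps} gives $h(t')-h(t)\ge\gamma h(t')\ge\gamma d_k$, and the claim
follows. In case (b) it gives
$\gamma\ell(t')\le\ell(t')-\ell(t)\le\gamma^3d_k/5$. The swaps are soft because,
by (a), the low entry of a hard swap is at least $\gamma d_k/2$.
\qed

For a swap $t$ at level $k$, let $t^+$ be the next swap at that level, if there
is one. The {\it right run} of $(t,t^+)$ is the list of entries which
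successively occupy position $k+1$ between $t$ and $t^+$. Its {\it steps} are
the swaps at level $k+1$ during this time. The {\it left run} is defined in the
same way from position $k$, with steps at level $k-1$. One of the two runs
starts with $\ell(t)$ and the other with $h(t)$. One ends with $\ell(t^+)$ and
the other with $h(t^+)$.

\begin{lemma}
\label{lemma:run}
The entries of a run are distinct. A run which is not monotone is a {\rm peak}:
it consists of three entries $x<z>y$, and its two steps are soft.
\end{lemma}

\proof
Between $t$ and $t^+$ the set $S_k$ is constant, so a repeated entry would give
a repeated value of $S_{k+1}$ or $S_{k-1}$. At an interior local minimum of the
run, two steps would share their low entry. They would then share their high
entry, which would be repeated. Thus there is no interior local minimum.

At an interior local maximum $x<z>y$, both steps are soft by lemma
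\ref{lemma:level}(b). Hence neither $x$ nor $y$ is a high entry at the level of
these steps. Any further step would make $x$ or $y$ an interior local minimum.
\qed

A peak brings in an entry from farther away. The next lemma traces this entry
back to a swap in which it was the high entry.

\begin{lemma}
\label{lemma:trace}
Let $t$ have level $k$, and suppose that the right run of $(t,t^+)$ leads from
$x$ to $y>x$. Then there are $j>k$ and swaps $e_j,e_{j-1},\ldots,e_k=t^+$,
occurring after $t$ in this order, such that:
\begin{enumerate}
\item[(a)] $e_i$ has level $i$ and moves $y$ to the left, and no other swap
between $e_j$ and $e_k$ involves $y$;
\item[(b)] for $k<i<j$, the swap $e_i$ is soft and $\ell(e_i)=y$;
\item[(c)] $h(e_j)=y$ and $\ell(e_j)\ge x$.
\end{enumerate}
\end{lemma}

\proof
We use downward induction on $k$; the hypothesis cannot hold for $k=n-1$. If the
run is increasing, let $j=k+1$ and let $e_j$ be its last step. Otherwise it is a
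peak, with soft steps $s$ and $s^+$ at level $k+1$. The first sends $x$ to
position $k+2$, and the second takes $y=\ell(s^+)$ from there. So the right run
of $(s,s^+)$ also leads from $x$ to $y$. Apply the induction hypothesis to it
and append $t^+$.
\qed

\section{The upper bound}

We continue with a fixed steady sequence. A swap is {\it positive} if it moves
its high entry to the left and {\it negative} otherwise. A {\it block} is a
maximal series $t,t^+,t^{++},\ldots$ of swaps with the same sign. Along a block
at level $k$, the sum of the indices $i$ with $\lambda_i\in S_k$ is strictly
monotone. A block therefore has at most $k(n-k)\le n^2/4$ swaps, and our task is
to control changes of sign.

A {\it reversal} is a pair $(t,t^+)$ with opposite signs. In a reversal, the run
which starts with $h(t)$ ends with $h(t^+)$. We call the reversal a {\it bounce}
if $h(t)=h(t^+)$. By lemma \ref{lemma:run}, the high entry of a bounce does not
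move between $t$ and $t^+$. The low entries differ, or else $t^+$ would restore
the value which $S_k$ had before $t$. Hence both swaps of a bounce are soft.

We first count the other reversals. The argument is in the spirit of Sturm's
theorem on the zeros of solutions of the heat equation: certain features can be
followed in time, and they neither merge nor disappear.

\begin{lemma}
\label{lemma:marks}
At most $2(n-1)^3$ reversals are not bounces.
\end{lemma}

\proof
Call a swap $t$ {\it marked} if it is the last at its level, or if the run of
$(t,t^+)$ which starts with $h(t)$ ends with a larger entry. In a reversal with
$h(t)<h(t^+)$, the swap $t$ is marked. In one with $h(t)>h(t^+)$, the swap $t^+$
is marked in the time reversed sequence. It thus suffices to show that a steady
sequence has at most $(n-1)^3$ marked swaps.

Let $t$ be a marked swap at level $k$ for which $t^+$ exists. Then
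$h(t^+)>h(t)$, so $t^+$ is hard and $y=\ell(t^+)>\ell(t)$. Up to reflection, $y$
is the end of the right run of $(t,t^+)$. This run starts with some
$x\in\{\ell(t),h(t)\}$, and $x<y$ in both cases: if $x=h(t)$, this is the
definition of a mark. Take $e_j,\ldots,e_k$ from lemma \ref{lemma:trace} and
set $t^\ast=e_j$.

We claim that $t^\ast$ is marked. More generally, we show by induction on
$i=k+1,\ldots,j$ that, if $e_i^+$ exists, the left run of $(e_i,e_i^+)$ ends with
an entry larger than $y$. This run starts with $y$, and its first step is
$e_{i-1}$, whose low entry is $y$. If it is monotone, we are done. Otherwise it
is a peak with soft steps $e_{i-1}$ and $e_{i-1}^+$. Since $e_k$ is hard, we have
$i-1>k$. The last entry of the peak is taken by $e_{i-1}^+$ from position $i-1$.
It is thus the end of the left run of $(e_{i-1},e_{i-1}^+)$, which exceeds $y$ by
induction. As $h(e_j)=y$, the case $i=j$ proves the claim.

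The map $t\mapsto t^\ast$ goes forward in time. It is injective, because $t^+$
is the first hard swap after $t^\ast$ which involves the entry $h(t^\ast)$. The
marked swaps therefore split into chains $t,t^\ast,t^{\ast\ast},\ldots$, each
ending with the last swap of some level. There are at most $n-1$ chains.

Finally, $\ell(t^\ast)\ge x\ge\ell(t)$. In case of equality, $t$ and $t^\ast$
move their common low entry in the same direction, and the level of $t^\ast$ lies
strictly beyond that of $t$ in this direction. Along a chain, then, the low entry
never decreases, takes at most $n-1$ values, and keeps each value for at most
$n-1$ swaps.
\qed

Bounces cannot be counted in this way, but a block between two bounces turns out
to be a single swap.

\begin{lemma}
\label{lemma:bounce}
If $(t,t^+)$ is a bounce, then $t^+$ is the only soft swap in its block.
\end{lemma}

\proof
Let $k$ be the level. Up to reflection, $t$ moves $y=\ell(t)$ to the left and
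$t^+$ moves $x=\ell(t^+)\ne y$ to the right. Suppose that a later swap $s$ of the
block is soft. Set $x'=\ell(s)$ and $\xi=\max(x,y,x')>0$. By lemma
\ref{lemma:level}(b), $d_k\ge5\xi/\gamma^2$. The swaps of the block bring only
their high entries into $S_k$, and these exceed $\xi$. Hence $x'$ lies in $S_k$
at all times between $t$ and $s$. In particular $x'\ne x$.

Position $k$ holds $y$ just after $t$ and $x$ just before $t^+$. In between, $x$
and $y$ must therefore be exchanged, at some level $j<k$. We claim that for some
$j'$ with $j\le j'<k$ and $d_{j'}\le\xi$, each of $x,y,x'$ takes part in a swap
at every level $i$ with $j'<i\le k$. Indeed, $x$ and $y$ cross all levels from
$j+1$ to $k$. If $x'$ is at a position $\le j+1$ when they are exchanged, then so
does $x'$, and we take $j'=j$. Otherwise $x$ must still overtake $x'$, at some
level $j''<k$, and we take $j'=\max(j,j'')$.

Let $a$ be the largest level in $[j',k]$ with $d_a\le2\xi/\gamma$, so that
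$j\le a<k$. Call an entry {\it small} if it is at most $4\xi/\gamma^2$. By
equation \ref{eq:gaps}, high entries at level $a$ are at most $2d_a/\gamma$, so
\begin{equation}
\mbox{every swap at level $a$ exchanges two small entries.}
\label{eq:wall}
\end{equation}
Now let $a<i\le k$. Since $d_i>2\xi/\gamma$, the numbers $x,y,x'$ occur at level
$i$ as low entries, and they differ by less than $\gamma d_i/2$. By lemma
\ref{lemma:level}(a) they have the same high entry there. They are not all
equal, so lemma \ref{lemma:level}(b) gives $d_i\ge5\xi/\gamma^2$. Thus
\begin{equation}
\mbox{no high entry at the levels $a+1,\ldots,k$ is small.}
\label{eq:large}
\end{equation}

Let $\nu$ be the number of small entries at positions $a+1,\ldots,k$. By
(\ref{eq:wall}), only swaps at level $k$ can change $\nu$. Between $t$ and $t^+$,
the entry $y$ starts at position $k$ and visits position $a+1$. By
(\ref{eq:large}), it is not exchanged with a small entry before it first gets
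there. At that moment the positions $a+2,\ldots,k$ hold no small entry, so
$\nu=1$. The swap $t^+$ reduces $\nu$ to $0$ and, again by (\ref{eq:large}), the
following swaps of the block do not increase it. But just before $s$, position
$k$ holds the small entry $x'$. This is a contradiction.
\qed

\begin{prop}
\label{prop:steady}
A steady sequence has fewer than $n^6$ swaps.
\end{prop}

\proof
Call a swap {\it ordinary} if it belongs to two bounces and {\it exceptional}
otherwise. Let $X$ be the number of exceptional swaps. A block which is both
preceded and followed by a bounce ends with a soft swap. By lemma
\ref{lemma:bounce} it consists of a single swap, which is ordinary. Any other
block is the first or last at its level, or adjoins a reversal which is not a
bounce. By lemma \ref{lemma:marks},
\[ X\le\big(2(n-1)+4(n-1)^3\big)\frac{n^2}4<n^5. \]

Next we show that an exceptional swap occurs between the two swaps of any bounce
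$(t,t^+)$. Up to reflection and time reversal, the right run leads from
$x=\ell(t)$ to $y=\ell(t^+)>x$. Consider the swap $e_j$ of lemma
\ref{lemma:trace}. If it were the first swap of a bounce, its high entry $y$
would next be moved by $e_j^+$, at level $j$. But $y$ is next moved at level
$j-1$, so $e_j$ is exceptional.

Each level therefore has at most $X$ bounces, and hence at most $X$ ordinary
swaps. Altogether there are at most $X+(n-1)X<n^6$ swaps.
\qed

\begin{theo}
\label{theo:upper}
For any $n\times n$ Jacobi matrix, $n\ge3$, and any initial permutation, every
tightening sequence has length at most $9n^9\gamma^{-3}\log\kappa$.
\end{theo}

\proof
Cut the sequence after each swap which brings the gain accumulated since the
previous cut above $\gamma^3/12$. By lemma \ref{lemma:gain} there are at most
$8n^3\gamma^{-3}\log\kappa$ cuts, and so at most $9n^3\gamma^{-3}\log\kappa$
pieces. Without its last swap, each piece is steady by lemma \ref{lemma:steady}.
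By proposition \ref{prop:steady}, each piece has at most $n^6$ swaps.
\qed

\section{Exponentially long sequences}

We now choose inverse data for which the smaller eigenvalues dictate the moves of
the larger ones. Imposing such a hierarchy by geometrically decreasing weights is
a familiar device, used by Klee and Minty for the simplex method (\cite{KM}) and
by Goles and Olivos for threshold networks (\cite{GO}). Here the weights are the
logarithms of the ratios of consecutive eigenvalues. For $m=1,\ldots,n-1$ set
\begin{equation}
c_m=4^{n-m},\quad \theta_m=\lceil m/2\rceil-\tfrac12,\quad
\lambda_{m+1}=2^{c_m}\lambda_m,\quad w_{m+1}=2^{-\theta_mc_m}w_m,
\label{eq:data}
\end{equation}
with $\lambda_1=1$ and with $w_1>0$ chosen so that $w$ is a unit vector. Then
$\gamma\ge15/16$ and $\log_2\kappa<4^n/3$. The norming constants decrease, so
sorting them gives the row $(\lambda_1,\ldots,\lambda_n)$.

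\begin{lemma}
\label{lemma:rule}
For these data, suppose that $\lambda_i$ is adjacent to $\lambda_j$, $j>i$, and
is preceded in the row by exactly $r$ smaller entries. The swap of $\lambda_i$
and $\lambda_j$ is tightening if it moves $\lambda_i$ to the left and
$r<\theta_i$, or if it moves $\lambda_i$ to the right and $r>\theta_i$.
\end{lemma}

\proof
Let $S$ be the set of entries preceding the pair and let
$r_m=|S\cap\{\lambda_1,\ldots,\lambda_m\}|$, so that $r_i=r$. For $a\ne b$,
\[ 0\le\log_2\lambda_{\max(a,b)}-\log_2|\lambda_a-\lambda_b|
\le2\cdot16^{-|a-b|}. \]
Summing over $S$ gives
\[ \log_2\frac{V(S\cup\{\lambda_j\})}{V(S\cup\{\lambda_i\})}
=\sum_{m=i}^{j-1}c_m(r_m-\theta_m)+E,\qquad |E|\le\frac4{15}. \]
The half-integers $r_m-\theta_m$ change by at most $1$ from one index to the
next. If $r>\theta_i$, the sum is therefore at least
\[ c_i\Big(\frac12-\sum_{p\ge1}\big(p-\tfrac12\big)4^{-p}\Big)
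=\frac29\,c_i\ge\frac89. \]
Likewise it is at most $-8/9$ if $r<\theta_i$. Now use equation \ref{eq:q}.
\qed

Let $F_0=0$, $F_1=1$ and $F_{m+1}=F_m+F_{m-1}$.

\begin{theo}
\label{theo:lower}
For $n\ge4$, the inverse data (\ref{eq:data}) admit a tightening sequence of
length at least $2F_{n-2}$ which starts with the norming constants in decreasing
order.
\end{theo}

\proof
To bits $s_1,\ldots,s_{n-1}$ associate the row in which $\lambda_i$ precedes all
larger entries if $s_i=1$ and follows all of them if $s_i=0$. The initial row has
all bits equal to $1$. In such a row the entries $\lambda_i,\ldots,\lambda_n$
occupy consecutive positions and are preceded by $P_{i-1}=s_1+\cdots+s_{i-1}$
smaller entries. Say that the {\it preferred value} of $s_i$ is $1$ if
$P_{i-1}<\theta_i$ and $0$ otherwise. A {\it flip} changes one bit to its
preferred value. By lemma \ref{lemma:rule}, a flip of $s_i$ is accomplished by
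$n-i$ tightening swaps, which carry $\lambda_i$ across all larger entries.

For $m=3,\ldots,n-1$ we construct a sequence of flips of $s_1,\ldots,s_m$ with
two properties. First, it starts with $s_1=s_2=1$ and with $s_3,\ldots,s_m$ at
their preferred values. Second, $P_m$ performs a closed walk on the integers
which crosses $\theta_{m+1}$ exactly $2F_{m-2}$ times, crosses
$\theta_{m+1}-(-1)^m$ exactly $2F_{m-3}$ times, and has no other steps. For
$m=3$, take $(1,1,0)\to(1,0,0)\to(1,0,1)$.

Given the sequence for $m<n-1$, write $\theta=\theta_{m+1}$. Start $s_{m+1}$ at
its preferred value, and flip it right after each crossing of $\theta$ by $P_m$.
The walk of $P_{m+1}$ is again closed. An upward and a downward crossing of
$\theta$ by $P_m$ become, respectively, the excursions
\[ \theta+\tfrac12\to\theta+\tfrac32\to\theta+\tfrac12,\qquad
\theta+\tfrac12\to\theta-\tfrac12\to\theta+\tfrac12 \]
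of $P_{m+1}$. There are $F_{m-2}$ of each kind, which gives $2F_{m-2}$ crossings
of $\theta$ and as many of $\theta+1$. The remaining $2F_{m-3}$ steps of $P_m$
are as follows. For odd $m$, they cross $\theta+1$ while $s_{m+1}=0$, so
$P_{m+1}$ crosses $\theta+1=\theta_{m+2}$. For even $m$, they cross $\theta-1$
while $s_{m+1}=1$, so $P_{m+1}$ crosses $\theta=\theta_{m+2}$. In both cases
$\theta_{m+2}$ is crossed $2F_{m-1}$ times and $\theta_{m+2}-(-1)^{m+1}$ is
crossed $2F_{m-2}$ times, as required. (The formula in (\ref{eq:data}) also
defines $\theta_n$.)

For $m=n-1$ we obtain $2F_{n-3}+2F_{n-4}=2F_{n-2}$ flips. Their starting point is
reached from the initial row by giving $s_3,\ldots,s_{n-1}$, in this order, their
preferred values. After the last flip, continue in any way until the permutation
is tight.
\qed

The golden ratio exceeds $4^{1/3}$, while $\log\kappa<4^n$ and $\gamma\ge15/16$
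in this example. Hence no bound of the form
$Cn^a\gamma^{-b}(\log\kappa)^{1/3}$ can hold in theorem \ref{theo:upper}.

\section{Operational costs}

The numbers $|\beta_k|$ for the initial row are computed with $O(n^2)$ arithmetic
operations. After that, by equation \ref{eq:q}, testing a level or performing a
swap takes $O(1)$ operations. If the levels are visited in sweeps, as in
\cite{LST}, every sweep but the last contains a swap, so theorem
\ref{theo:upper} also bounds the number of sweeps.

A little noise removes the dependence on the gaps. We use Minami's estimate
(\cite{Minami}; see \cite{GV} for a general deterministic part). Let $T$ be the
sum of a fixed real symmetric matrix and a diagonal matrix whose entries are
independent, with a common bounded density $f$. The estimate says that, for
$\operatorname{Im}z>0$, each principal $2\times2$ minor of
$\operatorname{Im}(T-z)^{-1}$ has expectation at most $\pi^2\|f\|_\infty^2$,
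where $\pi$ now denotes the number. For Gaussian entries of variance $\sigma^2$,
this is less than $2/\sigma^2$.

\begin{prop}
\label{prop:random}
Let $T_0$ be a fixed or random Jacobi matrix whose Frobenius norm satisfies
$\mathbb E\|T_0\|_F^2\le3n$. Let $T=T_0+\sigma\diag(\zeta_1,\ldots,\zeta_n)$,
where $0<\sigma\le1$ and the $\zeta_i$ are standard Gaussians, independent of
each other and of $T_0$. For $0<p<1$ set $M=512\,n^3/(p\sigma)^2$. With
probability at least $1-p$, all tightening sequences for $T$ have length at most
$9n^9M^3\log M$.
\end{prop}

\proof
Let $R=\sqrt{8n/p}$ and $\delta=p\sigma^2/(32Rn^2)$. Since
$\mathbb E\|T\|_F^2\le4n$, the spectrum lies in $[-R,R]$ with probability at
least $1-p/2$.

If $[E-\delta,E+\delta]$ contains two eigenvalues of $T$, the positive matrix
$\operatorname{Im}(T-E-i\delta)^{-1}$ has two eigenvalues of size at least
$1/(2\delta)$. Its principal $2\times2$ minors then add up to at least
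$1/(4\delta^2)$. By Minami's estimate, conditioned on $T_0$, this has probability
at most $4n^2\delta^2/\sigma^2$. Take $E$ among the multiples of $\delta$: at
most $4R/\delta$ such intervals suffice to contain every pair of points of
$[-R,R]$ at distance at most $\delta$. So $T$ has such a pair of eigenvalues with
probability at most $16Rn^2\delta/\sigma^2=p/2$.

Outside these two events, $1/\gamma\le\kappa\le2R/\delta=M$, and theorem
\ref{theo:upper} applies.
\qed

This covers any fixed $T_0$ of operator norm at most $1$. With $\sigma=1$ it also
covers the first benchmark of \cite{LST}, tridiagonal matrices with independent
standard Gaussian entries, once the signs of the off-diagonal entries are dropped.

If any tight permutation will do, long sequences can be avoided altogether.
Choose $x_1,x_2,\ldots$ in turn so as to maximize $V(S_k)$. This is the weighted
form of the Leja ordering (\cite{Reichel}); it costs $O(n^2)$ operations and is
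tight by equation \ref{eq:q}.

We have not tried to optimize the exponents in theorem \ref{theo:upper}, which
are far from the quadratic cost observed in \cite{LST}. We do not know whether
the factor $\gamma^{-3}$ can be removed. Theorem \ref{theo:lower} uses a
particular order of swaps, and we do not know whether sweeps from left to right
can also take exponentially long.

\end{document}
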